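# The Median of Bandit Algorithms: Exact Aggregation of Online and Hybrid Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor-TS (Li et al., 2026) combines online and offline information by taking the median of three indices. We ask whether one can take the median of *regrets*: given several bandit algorithms, is there one algorithm whose regret is the median of the regrets they would have incurred alone? The median of indices does not achieve this, and can turn three optimal Thompson samplers into an algorithm with regret at least $T^{1/2-o(1)}$. We show that a majority vote over pending requests does. With two arms, its regret equals the median exactly, on every sample path and at every time, with no assumption on the algorithms. With $K$ arms and $M$ algorithms, its number of suboptimal pulls is at most $O(\min\{K,M\})$ times the median, and this order is optimal pathwise. If the algorithms can be run on pairs of arms, a sample-mean anchor removes the factor: each suboptimal arm $i$ receives at most $(2+o(1))\log\log T/\Delta_i^2$ expected pulls beyond the median of its two-armed counts. We prove a matching lower bound, including the constant. As an application, we merge online and hybrid algorithms with polylogarithmic regret so as to match the better one on each arm up to $O((\log\log T)^2)$ pulls.

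## 1 Introduction

A bandit learner with logged data has several algorithms to choose from. An online algorithm ignores the log. A hybrid algorithm uses it, and may gain or lose depending on the distribution shift. The learner can deploy only one of them, and the regret of the others remains counterfactual.

Existing methods combine the candidates at the level of indices. MIN-UCB takes the smaller of two upper confidence bounds (Cheung and Lyu, 2024). For Thompson sampling (TS), Li et al. (2026) propose Anchor-TS, which scores an arm by the median of an online posterior sample, a hybrid posterior sample and the online sample mean. Each of these three indices defines an algorithm of its own, and the median is meant to let two of them outvote a third that has gone wrong. This suggests a question:

> Given three bandit algorithms, is there an algorithm whose regret is the median of their three regrets?

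There are two obstacles. First, an algorithm's guarantee concerns its own trajectory, which it loses once it is outvoted. Second, exploration is rare, so independent samplers seldom propose it in the same round. For this reason the median of indices can fail even when every voter is optimal.

We let each algorithm replay the collected rewards along its own trajectory until it asks for a reward that has not been collected. That request is its vote, and it stands until the arm is pulled. Write $\rho(T)$ for the realized pseudo-regret of the majority vote, and $\rho^m(T)$ for that of algorithm $m$ run alone. With two arms,

$$\rho(T)=\operatorname{med}\{\rho^1(T),\rho^2(T),\rho^3(T)\}\qquad\text{for every }T\text{ and every sample path.}$$

With more arms, pairwise majorities can form cycles. We resolve them with the sample mean as an anchor, and obtain

$$\mathrm{Reg}(T)\le\sum_{i\ne1}\Delta_i\left(\mathbb E\big[\operatorname{med}_m D_i^m(T)\big]+\frac{(2+o(1))\log\log T}{\Delta_i^2}\right),$$

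where $\Delta_i$ is the gap of arm $i$, and $D_i^m(T)$ counts its pulls when algorithm $m$ is run on arm $i$ and the optimal arm 1. The second term is the Lai–Robbins bound for horizon $\log T$. We show that it is the exact worst-case price of matching the median arm by arm.

These guarantees compare with what the base algorithms actually do. They need no regret bounds, no stability condition and no access to indices or posteriors.

## 2 Related Work

**Offline-to-online learning.** Shivaswamy and Joachims (2012) treat unbiased logs. Cheung and Lyu (2024) and Li et al. (2026) treat shifted logs with a known bias bound. Prevost et al. (2025, 2026) obtain the optimal leading constant for Gaussian and bounded rewards. These works establish safety by comparing regret bounds or leading terms. Actual regret can still increase: Li et al. report experiments in which MIN-UCB does worse than UCB.

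**Combining bandit algorithms.** Corralling competes with the best base algorithm when all the others may fail (Agarwal et al., 2017; Cutkosky et al., 2020). In general this costs $\Omega(\sqrt T)$, even when the best one has logarithmic regret (Pacchiano et al., 2020). Arora et al. (2021) obtain polylogarithmic overhead when only one base algorithm has access to the best arm. They also take a median over copies of an algorithm to boost confidence, paying for every copy. We are not aware of earlier work that uses the median regret as the benchmark.

**Replay, paths and challengers.** Feeding stored rewards to a black box is an established device (Joulani et al., 2013; Mandel et al., 2015; Banerjee et al., 2022). Viewing a strategy as an increasing path of pull counts is classical (Mandelbaum, 1986; Dalang, 1990), and our two-armed identity is an elementary property of such paths. Testing a leader against less sampled challengers appears in Chan (2020), and confidence levels set by pull counts appear in IMED (Honda and Takemura, 2015). We apply these tests recursively, along the edges of a majority tournament.

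## 3 Preliminaries

Each arm $i\in[K]$ has a stack of i.i.d. rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$, and its $n$-th pull returns $X_{i,n}$. The stacks are independent and the centered rewards are 1-sub-Gaussian. This covers rewards in $[0,1]$ and unit-variance Gaussian rewards. Arm 1 is the unique optimal arm, $\Delta_i=\mu_1-\mu_i$, and $\Delta=\min_{i\neq1}\Delta_i$.

An algorithm chooses arms from its own history, a random seed and the offline data. Seeds and offline data are independent of the stacks, and we assume nothing about the shift. Let $n_i(T)$ be the number of pulls of arm $i$ in rounds $1,\dots,T$, and set

$$\rho(T)=\sum_i\Delta_in_i(T),\qquad \mathrm{Reg}(T)=\mathbb E[\rho(T)].$$

We are given $M=2f+1$ *base algorithms*, and call an algorithm that combines them a *master*. We write $n_i^m(T)$ and $\rho^m(T)$ for the counts and pseudo-regret of base algorithm $m$ run alone on the same stacks.

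Some results use base algorithms that can be run on any pair of arms, as TS, UCB and their hybrid versions can. Then $D_i^m(T)$ is the number of pulls of arm $i$ in the first $T$ rounds of algorithm $m$ on the pair $\{1,i\}$, and

$$J_i(T)=\operatorname{med}_m D_i^m(T).$$

**Useful notations.** Let $\hat\mu_{i,n}$ be the mean of the first $n$ entries of stack $i$. Within a round, $n_i$ and $\hat\mu_i=\hat\mu_{i,n_i}$ denote the master's count and sample mean before the pull. We write $x_+=\max\{x,0\}$.

## 4 Algorithm

The master stores its rewards in order, arm by arm, and simulates a copy of each base algorithm. When a copy asks for arm $i$ for the $n$-th time and $n\le n_i$, it receives $X_{i,n}$ and continues. Otherwise it waits, without redrawing its choice, and arm $i$ is its *pending request*. To *advance* a copy is to run it until it waits.

Let $r_m$ be the pending request of copy $m$. Let $c_j^m$ be the number of its requests for arm $j$ so far, including the pending one.

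**Algorithm 1: Median-Vote.** In each round:

1. Advance all $M$ copies.
2. If at least $f+1$ copies have the same pending request, pull that arm.
3. Otherwise compute $s_m=\min_{a\ne r_m}\sum_{j\ne a}c_j^m$ for each $m$. *Serve* a copy with the smallest score by pulling its arm $r_m$.

The score $s_m$ is the smallest number of suboptimal requests that copy $m$ can have made if its pending request is suboptimal.

The second algorithm keeps $M$ copies for every pair of arms. Write $i\succ j$ if a majority of the copies on $\{i,j\}$ are waiting for $i$. For distinct arms, exactly one of $i\succ j$ and $j\succ i$ holds.

**Algorithm 2: Anchor-Vote.** In each round:

1. Advance all copies.
2. If some arm $i$ has $i\succ j$ for all $j\ne i$, pull it.
3. Otherwise, if some arm has never been pulled, pull it.
4. Otherwise choose the anchor $\ell\in\arg\max_j\hat\mu_j$ and set $i\leftarrow\ell$. While some arm $j$ satisfies
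$$j\succ i,\qquad n_j<n_i,\qquad \hat\mu_j+\sqrt{\frac{2\log n_i}{n_j}}\ge\hat\mu_\ell,\tag{1}$$
set $i\leftarrow j$. Then pull $i$.

The loop ends because the counts decrease. Neither algorithm needs the horizon, and they coincide when $K=2$. Each reward is read by at most $M$ copies in Algorithm 1, and by at most $M(K-1)$ copies in Algorithm 2.

**Intuition behind pending requests.** A copy waiting for arm $i$ certifies that its algorithm, run alone, would have pulled arm $i$ at least $n_i+1$ times by the end of the current round. A majority of such certificates shows that one more pull will not take the master above the median. The voters need not decide to explore in the same round.

**Intuition behind the anchor.** A pull of arm $i$ is certified if $i\succ1$, but the master does not know which arm is optimal. In a cycle, no arm is certified against all candidates. The master therefore starts from the empirical leader. Before pulling an arm $i$, it checks the arms whose optimality would make that pull uncertified. Only $n_i$ pulls are at stake, so the confidence level in (1) is $\log n_i$.

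## 5 Theoretical Results and Discussions

All proofs are in the appendices. The first theorem is deterministic and holds for arbitrary stacks.

**Theorem 1.** *For any base algorithms, stacks, seeds and offline data, Algorithm 1 satisfies*

$$T-n_a(T)\le\min\{K-1,\,3f+1\}\cdot\operatorname{med}_m\big(T-n_a^m(T)\big)\tag{2}$$

*for every arm $a$ and every $T$. If $K=2$, then*

$$n_i(T)=\operatorname{med}_m n_i^m(T)\quad(i=1,2),\qquad \rho(T)=\operatorname{med}_m\rho^m(T).$$

Runs on pairs of arms allow leading constant one for every $K$.

**Theorem 2.** *Let $0<\varepsilon\le\min\{1,\Delta/3\}$. There is a random variable $W$, depending only on $\varepsilon$ and the stacks, with $\mathbb E[W]\le2\varepsilon^{-2}\log(8K/\varepsilon)$, such that the following holds. For any base algorithms, all $T\ge2$ and all $i\ne1$, Algorithm 2 satisfies*

$$n_i(T)\le\max\left\{J_i(T),\ \ 1+\frac{2\log H}{(\Delta_i-2\varepsilon)^2},\ \ 1+W\right\},\tag{3}$$

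*where $H=\min\{2\varepsilon^{-2}\log T,\ 1+\max_{j\ne1}J_j(T)\}$. Consequently, on each fixed instance,*

$$\mathbb E\big[(n_i(T)-J_i(T))_+\big]\le\frac{(2+o(1))\log\log T}{\Delta_i^2},\tag{4}$$

*uniformly over $M$, the base algorithms and the offline data.*

Both the order and the constant in (4) are optimal. In the next statement, $J_i$ is defined relative to the optimal arm of the instance at hand.

**Theorem 3.** *For every $K\ge3$ there are three base algorithms with the following property. Suppose a master, which may know these algorithms and the horizon, satisfies*

$$\mathbb E[n_i(T)]\le\mathbb E[J_i(T)]+o\big((\log T)^\alpha\big)\quad\text{for all }\alpha>0\tag{5}$$

*for every suboptimal arm of every unit-variance Gaussian instance with a unique optimal arm. Then on every such instance in which arm 1 is optimal, each arm $i\ge3$ has $J_i(T)=0$ and*

$$\liminf_{T\to\infty}\frac{\mathbb E[n_i(T)]}{\log\log T}\ge\frac2{\Delta_i^2}.$$

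Giving the sample mean a vote turns the median into a minimum. Take any number $M$ of base algorithms. Pull each arm $r$ times and set these pilot rewards aside. Let $\pi^0$ be the algorithm that, on each pair, always plays the arm with the larger pilot mean. Then run Algorithm 2 on the later rewards, with the $M$ base algorithms and $M-1$ copies of $\pi^0$ as voters.

**Corollary 1.** *This master satisfies, for every $i\ne1$,*

$$\mathbb E[n_i(T)]\le\min_m\mathbb E[D_i^m(T)]+r+e^{-r\Delta_i^2/4}\sum_m\mathbb E[D_i^m(T)]+\frac{(2+o(1))\log\log T}{\Delta_i^2}.$$

*In particular, suppose an online and a hybrid algorithm have polylogarithmic regret on the pairs $\{1,i\}$. With $r=\lceil(\log\log T)^2\rceil$,*

$$\mathrm{Reg}(T)\le\sum_{i\ne1}\Delta_i\min\left\{\mathbb E[D_i^{\mathrm{(on)}}(T)],\ \mathbb E[D_i^{\mathrm{(hyb)}}(T)]\right\}+O\big((\log\log T)^2\big).\tag{6}$$

**Intuition of the bounds.** The median is at most the largest value in any majority, so any $f$ base algorithms may be arbitrary. For example, run a hybrid algorithm on each of three logs, one of which has an unknown and unbounded shift. With two arms, the master's realized regret never exceeds the larger of the regrets on the two sound logs. By (3), the overhead for general $K$ is also bounded in $T$ whenever the medians $J_j(T)$ are bounded.

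A strict majority is needed. If half of the base algorithms always play arm 1 and half always play arm 2, the better half has zero regret on every two-armed instance. A consistent master still pays $\Omega(\log T)$ (Lai and Robbins, 1985).

**Comparison with earlier guarantees.** For bounded rewards, Prevost et al. (2026) show that KL-UCB-Transfer is no worse than the online Lai–Robbins rate, up to a remainder $O((\log T)^{4/5}(\log\log T)^{1/5})$. Using it as the hybrid algorithm in (6) keeps its leading constant. It also brings the regret within $O((\log\log T)^2)$ of the actual pairwise regret of any chosen online algorithm with polylogarithmic regret.

The corralling bounds of Section 2 tolerate more failures than ours, but their overhead is at least of order $\log T$. They therefore do not preserve a leading constant.

**The two benchmarks.** When $K=2$, we have $D_2^m(T)=n_2^m(T)$. For a deterministic index policy whose index depends only on the arm's own data, with a fixed order for ties, the run on $\{1,i\}$ is the $K$-armed run with the other pulls deleted. For general algorithms the two runs differ, and the pairwise run loses any information shared across arms. Theorem 1 compares with the full $K$-armed runs, and its factor has the optimal order.

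**Proposition 1.** *Let $K\ge3$. If a master satisfies (2) with factor $C$ for all base algorithms, stacks and seeds, then $C\ge\min\{K-2,M\}/4$.*

**Comparison with the median of indices.** Consider the posterior $\mathcal N\big(n_i\hat\mu_i/(n_i+\kappa),\,1/(n_i+\kappa)\big)$, where $\kappa\in\{0,1\}$. For $\kappa=0$, with one initial pull of each arm, TS is asymptotically optimal for unit-variance Gaussian rewards (Lattimore and Szepesvári, 2020, Chapter 36). The analysis of Li et al. uses $\kappa=1$.

**Proposition 2.** *Score each arm by the median of three independent posterior samples, or by the median of two such samples and the posterior mean. On every two-armed unit-variance Gaussian instance with $\Delta>0$, the resulting algorithm has $\mathrm{Reg}(T)\ge T^{1/2-o(1)}$.*

The second rule is Anchor-TS without offline data. This does not contradict Theorem 1 of Li et al., which is stated for rewards in $[0,1]$, where these posteriors have variance to spare. The median squares the probability of exploring, with an effect like that of underestimating the noise variance (Fan and Glynn, 2021; Guo et al., 2026). By Theorem 1, Median-Vote over three optimal samplers has logarithmic regret.

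## 6 Proof Sketch

Both upper bounds rest on one fact: the requests of a copy are an initial segment of its stand-alone run, and the copy's clock is never ahead of the master's. With two arms a majority always exists, so each of the master's counts is at most the corresponding median. The counts and the medians both sum to $T$, which forces equality.

For Theorem 2, consider an uncertified pull of an arm $i$ that already has many samples. The loop stopped at $i$ although $1\succ i$, so arm 1 failed one of the last two tests in (1). Either failure shows that the anchor's sample mean is at least $\mu_1-\varepsilon$. The anchor has at least as many samples as arm $i$, so it must be arm 1. The first step away from arm 1 is certified, so $i$ is at least two steps away. Each step takes a logarithm of the count, which gives the scales $T$, $\log T$ and $\log\log T$.

The lower bound follows the same two steps on a fixed cycle. To pull arm 1 almost always, the master must rule out that arm 2 is optimal, which takes nearly $\log T$ pulls. Those pulls are uncertified if arm $i$ is optimal. The master must therefore rule that out too, with error probability about $1/\log T$.

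## 7 Conclusion

The median of two-armed bandit algorithms is itself a bandit algorithm. With more arms, the median of the pairwise counts can be matched arm by arm, at an optimal price of $(2+o(1))\log\log T/\Delta_i^2$ pulls. This gives a black-box way to combine online and hybrid learners that preserves their leading constants.

Two questions remain. Theorem 3 concerns arm-by-arm guarantees, and a smaller overhead may be possible for the total regret. The exact best factor in (2) for $K\ge3$ is also open.

## References

- A. Agarwal, H. Luo, B. Neyshabur and R. E. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- R. Arora, T. V. Marinov and M. Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.
- S. Banerjee, S. R. Sinclair, M. Tambe, L. Xu and C. L. Yu. Artificial replay: a meta-algorithm for harnessing historical data in bandits. Preprint, 2022.
- H. P. Chan. The multi-armed bandit problem: an efficient nonparametric solution. *Annals of Statistics*, 2020.
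- W. C. Cheung and L. Lyu. Leveraging (biased) information: multi-armed bandits with offline data. ICML, 2024.
- A. Cutkosky, A. Das and M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
- R. C. Dalang. Randomization in the two-armed bandit problem. *Annals of Probability*, 1990.
- L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- Y. Guo, Z. Xu, Z. Xu and K. W. Zhang. Uncertainty-aware selection of online algorithms with simulator ensembles. arXiv:2609.32170, 2026.
- J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 2015.
- P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. ICML, 2013.
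- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- B. Li, Y. Fu, W. Chen and F. Kong. Sample-mean anchored Thompson sampling for offline-to-online learning with distribution shift. arXiv:2605.10289, 2026.
- T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. The queue method: handling delay, heuristics, prior data, and evaluation in bandits. AAAI, 2015.
- A. Mandelbaum. Discrete multi-armed bandits and multi-parameter processes. *Probability Theory and Related Fields*, 1986.
- A. Pacchiano, M. Phan, Y. Abbasi-Yadkori, A. Rao, J. Zimmert, T. Lattimore and C. Szepesvári. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.
- A. Prevost et al. Asymptotically optimal problem-dependent bandit policies for transfer learning. Preprint, 2025.
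- A. Prevost, T. Mathieu, W. Radji and O.-A. Maillard. Transfer learning in bandits from unknown adaptive policies: problem-dependent lower and upper bounds. arXiv:2610.21582, 2026.
- P. Shivaswamy and T. Joachims. Multi-armed bandit problems with history. AISTATS, 2012.

## Appendix A: Proofs of the Main Results

We first define the variable $W$. With $\sup\emptyset=0$, let

$$\tau_1=\sup\{n\ge1:\hat\mu_{1,n}<\mu_1-\varepsilon\},\qquad \tau_j=\sup\{n\ge1:\hat\mu_{j,n}>\mu_j+\varepsilon\}\quad(j\ne1),$$

$$\tau=\max_j\tau_j,\qquad Y=\sup_{n\ge1}\exp\Big(\tfrac n2(\mu_1-\varepsilon-\hat\mu_{1,n})_+^2\Big),\qquad W=\max\{\tau,Y\}\ge1.$$

The proofs use Lemmas 1 and 2, which are stated at the end of this appendix and proved in Appendix C.

**Proof of Theorem 1.** Fix $a$ and $T$, and let $B=\operatorname{med}_m(T-n_a^m(T))$. Choose a set $G$ of $f+1$ base algorithms with $T-n_a^m(T)\le B$. By Lemma 1, in every round $t\le T$,

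$$\sum_{j\ne a}c_j^g\le B\qquad\text{for all }g\in G.\tag{7}$$

Suppose Step 2 pulls an arm $i\ne a$. The majority meets $G$, so some $g\in G$ is waiting for $i$. Hence $n_i+1=c_i^g\le B$.

Suppose Step 3 is used. The members of $G$ are not all waiting for $a$, since they would then form a majority. So some $g\in G$ has $r_g\ne a$, and (7) gives $s_g\le B$. The served copy $m$ therefore satisfies

$$n_{r_m}+1=c_{r_m}^m\le s_m\le B.\tag{8}$$

In both cases, a pull of an arm $i\ne a$ leaves its count at most $B$. Thus $T-n_a(T)\le(K-1)B$.

We next prove the factor $3f+1$. By (7), at most $(f+1)B$ pulls of arms other than $a$ answer a pending request of a member of $G$. Every remaining pull of such an arm serves some copy $m\notin G$ in Step 3.

Fix such an $m$, and consider the last round $t\le T$ in which it is served. Since $s_m\le B$ in that round, there is an arm $b$ such that $m$ has made at most $B$ requests for arms other than $b$. So it was served at most $B$ times with those arms. Whenever it was served with arm $b$, (8) gave $1\le c_b^m\le B$, with a different value of $c_b^m$ each time. Hence $m$ was served at most $2B$ times in all. Summing over the $f$ copies outside $G$ gives $T-n_a(T)\le(3f+1)B$.

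If $K=2$, applying (2) to both arms gives $n_i(T)\le\operatorname{med}_m n_i^m(T)$ for $i=1,2$. The left sides sum to $T$. So do the right sides, because $M$ is odd and $n_1^m(T)=T-n_2^m(T)$. Both inequalities are therefore equalities. Multiplying the one for arm 2 by $\Delta_2$ gives the regret identity. ∎

**Proof of Theorem 2.** Consider a round $t\le T$ in which an arm $i\ne1$ is pulled. It suffices to bound $n_i+1$ by the right side of (3). This follows from Lemma 1 if $i\succ1$, and it is immediate if $n_i\le W$. So assume

$$1\succ i\qquad\text{and}\qquad n_i>W.$$

The pull then comes from Step 4. Let $\ell=j_0,j_1,\dots,j_d=i$ be the arms visited by the loop. Their counts strictly decrease, so the arms are distinct and all their counts exceed $\tau$. Hence

$$\hat\mu_{j_k}\le\mu_{j_k}+\varepsilon\qquad\text{whenever }j_k\ne1.\tag{9}$$

*The anchor satisfies $\hat\mu_\ell\ge\mu_1-\varepsilon$.* The loop stopped at $i$ although $1\succ i$, so $j=1$ fails the second or third condition in (1). If it fails the second, then $n_1\ge n_i>\tau$, and so $\hat\mu_\ell\ge\hat\mu_1\ge\mu_1-\varepsilon$. If it fails the third, then

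$$\hat\mu_\ell>\hat\mu_1+\sqrt{2\log n_i/n_1}\ge\mu_1-\varepsilon,$$

where the last inequality uses $n_i>Y$.

*The anchor is arm 1, and $d\ge2$.* If $\ell\ne1$, then (9) gives $\hat\mu_\ell\le\mu_1-2\varepsilon$, a contradiction. Since $i\ne1$, we have $d\ge1$. Since $j_1\succ1$ while $1\succ i$, we have $d\ge2$.

*Each step takes a logarithm.* For $k\ge1$, the third condition in (1) and inequality (9) give

$$\sqrt{2\log n_{j_{k-1}}/n_{j_k}}\ \ge\ \hat\mu_\ell-\hat\mu_{j_k}\ \ge\ \Delta_{j_k}-2\varepsilon\ \ge\ \varepsilon.\tag{10}$$

Taking $k=1$ gives $n_{j_1}\le2\varepsilon^{-2}\log T$. Lemma 1 gives $n_{j_1}<J_{j_1}(T)$. Thus $n_{j_{d-1}}\le n_{j_1}\le H$. Taking $k=d$ in (10) now gives $n_i\le2\log H/(\Delta_i-2\varepsilon)^2$, which proves (3).

Lemma 2 bounds $\mathbb E[W]$. Together with (3), it gives

$$\mathbb E\big[(n_i(T)-J_i(T))_+\big]\le1+\frac{2\log(2\varepsilon^{-2}\log T)}{(\Delta_i-2\varepsilon)^2}+\frac2{\varepsilon^2}\log\frac{8K}\varepsilon.$$

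The algorithm does not depend on $\varepsilon$, so for large $T$ we may take $\varepsilon=(\log\log T)^{-1/3}$. This proves (4). ∎

**Proof of Theorem 3.** There are no offline data. Each base algorithm has a fixed ranking of the arms, and on any pair it always plays the higher-ranked arm. With $L=(3,\dots,K)$, the three rankings are

$$(1,L,2),\qquad(L,2,1),\qquad(2,1,L).$$

For each $i\ge3$, majorities prefer $1$ to $i$, $i$ to $2$, and $2$ to $1$. An arm that loses to the optimal arm has median count zero. So (5) implies that each of the following is $o((\log T)^\alpha)$ for all $\alpha>0$:

- (a) $\mathbb E[n_i(T)]$ for $i\ge3$, when arm 1 is optimal;
- (b) $\mathbb E[n_1(T)]$, when arm 2 is optimal;
- (c) $\mathbb E[n_2(T)]$, when some arm $i\ge3$ is optimal.

Let $P$ be the law under an instance in which arm 1 is optimal. Fix $\beta\in(0,1)$, and set $k=\lceil(\log T)^\beta\rceil$ and $F=\{n_2(T)>k\}$.

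*We first show that $P(F)\to1$.* Let $P'$ be the law after raising the mean of arm 2 to $\mu_1+1$, and let

$$A=\{n_2(T)\le k,\ n_1(T)\ge T/2\}.$$

This event depends on stack 2 only through its first $k$ entries. The likelihood ratio $dP/dP'$ of those entries has second moment $e^{k(\Delta_2+1)^2}$ under $P'$. By Cauchy–Schwarz, Markov's inequality and (b),

$$P(A)^2\le e^{k(\Delta_2+1)^2}P'(A)\le e^{k(\Delta_2+1)^2}\,\frac{2\,\mathbb E'[n_1(T)]}T=T^{-1+o(1)}\cdot o(\log T)\to0.$$

On $F^c\setminus A$ we have $\sum_{i\ge3}n_i(T)>T/2-k$. By (a) and Markov's inequality, this also has vanishing probability. Hence $P(F)\to1$.

*We now change arm $i$.* Fix $i\ge3$, $\eta>0$ and $\alpha\in(0,\beta)$. Let $P''$ be the law obtained from $P$ by raising the mean of arm $i$ to $\mu_1+\eta$. By (c) and Markov's inequality, $P''(F)\le(\log T)^{\alpha-\beta}$ for large $T$. Lemma 4 gives

$$\mathbb E[n_i(T)]\,\frac{(\Delta_i+\eta)^2}2\ge P(F)(\beta-\alpha)\log\log T-\log2.$$

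Divide by $\log\log T$ and let $T\to\infty$. Then let $\alpha,\eta\to0$ and $\beta\to1$. ∎

**Proof of Corollary 1.** There are $2M-1$ voters, and the counts $D_i^m$ now refer to the stacks after the pilot, which does not change their law. If $\pi^0$ prefers arm 1 to arm $i$, its $M-1$ copies have count 0, and the median is $\min_mD_i^m(T)$. Otherwise they have count $T$, and the median is $\max_mD_i^m(T)\le\sum_mD_i^m(T)$.

The centered difference of the two pilot means is sub-Gaussian with variance proxy $2/r$. So the second case has probability at most $e^{-r\Delta_i^2/4}$, and it is independent of the counts $D_i^m(T)$. Take expectations, apply (4), and add the $r$ pilot pulls.

For $r=\lceil(\log\log T)^2\rceil$, the factor $e^{-r\Delta_i^2/4}$ decays faster than any power of $1/\log T$. This gives (6). ∎

**Lemma 1.** *In any round $t\le T$ of Algorithm 1, after the copies are advanced, $c_{r_m}^m=n_{r_m}+1$ and $c_j^m\le n_j^m(T)$ for all $j$ and $m$. In any round $t\le T$ of Algorithm 2, $i\succ1$ implies $n_i+1\le J_i(T)$.*

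**Lemma 2.** *For $0<\varepsilon\le1$, we have $\mathbb E[W]\le2\varepsilon^{-2}\log(8K/\varepsilon)$.*

## Appendix B: Proofs of the Propositions

**Proof of Proposition 1.** Let $k=\min\{K-2,M\}$. Assign each base algorithm an arm in $[k]$, with at most $\lceil M/k\rceil\le2M/k$ algorithms per arm. Each algorithm pulls its assigned arm once. It then plays arm $K-1$ forever if the reward was 0, and arm $K$ forever otherwise.

Fix the master's seed, take $T>2C$, and set all rewards to 0. The guarantee for $a=K-1$ gives $T-n_{K-1}(T)\le C$.

Suppose the arms in $[k]$ that the master pulls by round $T$ are assigned to at most $f$ algorithms in total. Change the first reward of every other arm in $[k]$ to 1. The master's run is unchanged, but a majority of the base algorithms now play arm $K$ in all but one round. Hence $T-n_K(T)\le C$ as well. Adding the two inequalities gives $T\le2C$, a contradiction.

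So the pulled arms in $[k]$ are assigned to more than $M/2$ algorithms, and there are at least $k/4$ such arms. Therefore $C\ge T-n_{K-1}(T)\ge k/4$. ∎

**Proof of Proposition 2.** By the strong law, there is a constant $y$ such that the following event $A_2$ has probability at least $1/2$: the posterior mean of arm 2 is at least $y+3$ at every count. Fix an integer $k\ge1$ and let

$$A_1=\left\{\frac{k\hat\mu_{1,k}}{k+\kappa}\le y-\sqrt{\frac{\log T}{k+\kappa}}\right\}.$$

The two events are independent, and the Gaussian tail gives $\Pr(A_1)=T^{-(k+\kappa)/(2k)-o(1)}$.

Condition on stacks in $A_1\cap A_2$. We use $\Pr(\mathcal N(0,1)\ge z)\le\frac12e^{-z^2/2}$ for $z\ge0$. After initialization, arm 1 can be pulled at count $k$ only if its index exceeds $y$ or the index of arm 2 is at most $y$.

The first event requires two of at most three samples of arm 1 to exceed $y$. Its probability is at most $3/(4T)$ per round. The second event requires some sample of arm 2 to be at most $y$. The count of arm 2 increases in every round until arm 1 is pulled, so its total probability over these rounds is at most $\frac32\sum_{n\ge1}e^{-9n/2}<\frac18$.

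Thus $n_1(T)\le k$ with conditional probability at least $1/8$, and

$$\mathrm{Reg}(T)\ge\tfrac1{16}\,\Delta\,(T-k)\,T^{-(k+\kappa)/(2k)-o(1)}.$$

Since $k$ is arbitrary, $\liminf_{T\to\infty}\log\mathrm{Reg}(T)/\log T\ge1/2$. ∎

## Appendix C: Proof of Lemmas

**Proof of Lemma 1.** A copy receives $X_{j,n}$ on its $n$-th request for arm $j$, exactly as in its stand-alone run. By induction, its requests are an initial segment of the actions of that run.

The copy has read at most $n_j$ rewards from each arm $j$, and exactly $n_j$ from the arm it is waiting for. It has therefore made at most $\sum_jn_j+1=t\le T$ requests, including the pending one. This proves the first statement.

The same argument shows that a copy on $\{1,i\}$ that is waiting for $i$ has $D_i^m(T)\ge n_i+1$. If at least $f+1$ copies do so, the median is at least $n_i+1$. ∎

**Proof of Lemma 2.** Lemma 3 and a union bound give $\Pr(\tau\ge x)\le Ke^{-x\varepsilon^2/2}$ for $x>0$. Hence

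$$\mathbb E[\tau]\le\int_0^\infty\min\{1,Ke^{-x\varepsilon^2/2}\}\,dx=\frac{2(1+\log K)}{\varepsilon^2}.$$

Let $Z_n=\sqrt n\,(\mu_1-\varepsilon-\hat\mu_{1,n})_+$. By Lemma 3, $\Pr(Z_n>x)\le e^{-(x+\varepsilon\sqrt n)^2/2}$ for $x\ge0$. Therefore

$$\mathbb E\big[e^{Z_n^2/2}-1\big]=\int_0^\infty xe^{x^2/2}\Pr(Z_n>x)\,dx\le e^{-n\varepsilon^2/2}\int_0^\infty xe^{-x\varepsilon\sqrt n}\,dx=\frac{e^{-n\varepsilon^2/2}}{n\varepsilon^2}.$$

Since $Y\le1+\sum_n(e^{Z_n^2/2}-1)$,

$$\mathbb E[Y]\le1+\frac1{\varepsilon^2}\log\frac1{1-e^{-\varepsilon^2/2}}\le1+\frac1{\varepsilon^2}\log\Big(1+\frac2{\varepsilon^2}\Big).$$

Adding the two bounds and using $\varepsilon\le1$ gives

$$\mathbb E[W]\le\varepsilon^{-2}\big(3+\log3+2\log(K/\varepsilon)\big)\le2\varepsilon^{-2}\log(8K/\varepsilon).\qquad∎$$

## Appendix D: Useful Lemmas

**Lemma 3 (Maximal inequality).** *For every arm $i$, $n\ge1$ and $x>0$,*

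$$\Pr\big(\exists k\ge n:\ \hat\mu_{i,k}\ge\mu_i+x\big)\le e^{-nx^2/2},$$

*and the same bound holds for deviations below $\mu_i-x$.*

This is Ville's inequality applied to the supermartingales $\exp\big(\pm xk(\hat\mu_{i,k}-\mu_i)-kx^2/2\big)$.

**Lemma 4 (Change of measure; Garivier et al., 2019).** *Let $P$ and $Q$ be the laws of an algorithm's run on two unit-variance Gaussian instances that differ only in the mean of arm $i$, by $\delta$. For every event $F$ determined by the first $T$ rounds,*

$$\mathbb E_P[n_i(T)]\,\frac{\delta^2}2\ge P(F)\log\frac1{Q(F)}-\log2.$$
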